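\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\lev}{\operatorname{lev}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title[A short proof of superlinear convergence]{A short proof of
superlinear convergence of a level set method for saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A saddle point of Morse index $m$ can be located by minimizing the
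diameter of $m$-dimensional slices of a level set. Pang showed that an
algorithm of this kind converges superlinearly near a nondegenerate
critical point of a $\mathcal{C}^{2}$ function. We give a short,
self-contained proof. It controls only the components of the computed
directions in the positive eigenspace of the Hessian, and never
identifies an eigenvector. The proof allows repeated eigenvalues and
gives an explicit rate, which is quadratic if the Hessian is Lipschitz.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $f:\R^{n}\to\R$ be $\mathcal{C}^{2}$. A zero of $\nabla f$ is a
\emph{critical point}, and the value of $f$ there is a \emph{critical
value}. The point is \emph{nondegenerate} when the Hessian there has no
zero eigenvalue, and its \emph{Morse index} counts the negative ones.
Nondegenerate critical points of index other than $0$ and $n$ are
\emph{saddle points}.

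The mountain pass theorem of Ambrosetti and Rabinowitz \cite{AR73}
produces critical points by a minimax over paths, and Choi and McKenna
\cite{CM93} based a numerical method on it. Level set methods replace
the path by two points, taken as close together as possible in different
components of $\{f\leq l\}$. This idea is due to Miron and Fichthorn
\cite{MF01} and, independently, to Lewis and Pang \cite{LP11}, who
proved local superlinear convergence for Morse index one. Further
methods for index one appear in \cite{Pang11,BP12}.

Pang \cite{Pang10} extended the approach to any Morse index $m\geq1$.
His main result \cite[Theorem 7.10]{Pang10} says that the local
algorithm converges superlinearly, provided that each slice it selects
has only one pair of farthest points. It also says that convergence is
at least linear if a good estimate of the negative eigenspace of the
Hessian is supplied instead of being computed. The only proof we know of
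is the original one. It obtains an optimality condition from the
sensitivity theory in \cite{BS00}, solves the min-max subproblem for
quadratics, and then shows that each computed direction approaches a
specified eigenvector, using length estimates, completions of orthogonal
matrices and a linear fractional program. Its lemmas assume that the
eigenvalues are distinct \cite[Assumption 7.1]{Pang10}, although the
theorem does not.

In this paper, we show that the eigenvectors can be left out. The
algorithm uses the computed directions only through their span, so it is
enough that each has a small component in the positive eigenspace of the
Hessian $A$. Each direction $v$ satisfies a first order condition
involving $Av+\lambda v$, with a multiplier $\lambda\geq0$. On the
positive eigenspace, $A+\lambda I$ is bounded below uniformly in
$\lambda\geq0$, and this gives the required estimate. We need neither
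the value of $\lambda$ nor the solution of the quadratic model problem.
The only tools are compactness, Taylor's theorem and the multiplier rule
for one inequality.

Several ingredients have earlier sources. The bound on $A+\lambda I$ is
the elementary case of the residual estimates for invariant subspaces of
Davis and Kahan \cite{DK70}. Proposition \ref{prop:opt} is the
optimality condition of \cite[Theorem 4.5]{Pang10}. We reprove it by
adapting the translation argument of \cite[Proposition 3.2]{Pang10} to
affine deformations. Combining the gradient equations at the two
endpoints, as in Lemma \ref{lem:pair}, is also a step of
\cite[Lemma 7.4]{Pang10}, and the lower bound in Lemma \ref{lem:level}
is a version of \cite[Lemma 7.8]{Pang10}. None of these results is
assumed below.

Section \ref{sec:alg} states the algorithm and Section \ref{sec:opt}
proves the optimality condition. Section \ref{sec:proof} contains three
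lemmas and the main result, Theorem \ref{thm:main}.

\section*{Notation}

Throughout, $f:\R^{n}\to\R$ is $\mathcal{C}^{2}$, the origin is a
nondegenerate critical point of Morse index $m\geq1$, and $f(\zero)=0$.

\begin{description}
\item[$\lev_{\geq l}f$, $\lev_{\leq l}f$] The sets where $f\geq l$ and
where $f\leq l$.
\item[$U$] The closed Euclidean ball $\B(\zero,r)$, with boundary
$\partial U$.
\item[$A$, $\mu$] The Hessian $\nabla^{2}f(\zero)$, and the least
absolute value of its eigenvalues.
\item[$E$, $P$] The $m$-dimensional span of the eigenvectors of $A$ with
negative eigenvalues, and the orthogonal projection onto $E^{\perp}$.
\item[$\omega(t)$] The number $\max_{|p|\leq t}\|\nabla^{2}f(p)-A\|$, in
the operator norm. It is nondecreasing in $t$ and tends to $0$ as
$t\searrow0$.
\end{description}

\section{\label{sec:alg}The local algorithm}

Fix a level $l<0$. The \emph{slice} of an $m$-dimensional affine
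subspace $S$ is the compact set
\[
K_{l}(S):=S\cap(\lev_{\geq l}f)\cap U.
\]
A \emph{diameter pair} of the slice is an unordered pair of its points
at maximal distance. An empty slice is given diameter $0$.

\begin{defn}
\label{def:triple}(Optimizing triple) We call $(S,x,y)$ an
\emph{optimizing triple} at level $l$ if $S$ is a local minimizer of
$\diam K_{l}(\cdot)$ among $m$-dimensional affine subspaces, and $x,y$
are distinct interior points of $U$ forming a diameter pair of
$K_{l}(S)$.
\end{defn}

\begin{rem}
(Degenerate slices) Asking for distinct interior points makes explicit a
convention of \cite{Pang10}, where the constraint $x,y\in U$ is treated
as inactive and the optimal diameter as positive (see Section 4 and
Lemma 7.4 there). Some convention is necessary. If $m<n$, subspaces that
graze $\partial U$ have arbitrarily small slices, so a minimizer over
all subspaces meeting $U$ provides no direction $x-y$ for the algorithm
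to use. One can exclude such subspaces by minimizing over those $S$ for
which $f<l$ on $S\cap\partial U$ and $f>l$ somewhere on $S\cap U$. This
family is open, and it contains $E$ when $r$ is small and $l$ is close
enough to $0$. Every minimizer over it, with any diameter pair,
satisfies Definition \ref{def:triple}. We do not need global minimality.
\end{rem}

The following are Algorithms 6.5 and 6.6 of \cite{Pang10}.

\begin{algorithm}
\label{alg:main}(Local level set method) Start from $l_{0}<0$, and
repeat these steps for $i=0,1,2,\dots$
\begin{enumerate}
\item Take an optimizing triple $(S_{i},x_{i},y_{i})$ at level $l_{i}$,
and put $z_{i}:=\frac{1}{2}(x_{i}+y_{i})$.
\item Obtain an $m$-dimensional linear subspace $L_{i}$ by applying
Algorithm \ref{alg:sub} to $x_{i}$, $y_{i}$ and $l_{i}$.
\item Put $l_{i+1}:=\min\{f(p)\mid p\in(z_{i}+L_{i}^{\perp})\cap U\}$.
Stop if $l_{i+1}=0$.
\end{enumerate}
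\end{algorithm}

\begin{algorithm}
\label{alg:sub}(Building the subspace) Given $x$, $y$ and $l$, put
$z:=\frac{1}{2}(x+y)$. Write
$X_{j}:=\operatorname{span}\{v_{1},\dots,v_{j}\}$, with
$X_{0}:=\{\zero\}$.
\begin{enumerate}
\item Let $v_{1}:=\frac{1}{2}(x-y)$.
\item For $j=2,\dots,m$, let $v_{j}$ be any shortest vector
$v\in X_{j-1}^{\perp}$ with $z+v\in\lev_{\leq l}f$.
\item Return $X_{m}$.
\end{enumerate}
\end{algorithm}

If an estimate of $E$ is already at hand, it can serve as $L_{i}$. The
next definition says how accurate it has to be.

\begin{defn}
\label{def:adm}(Admissible subspace) An $m$-dimensional linear subspace
$L$ is \emph{admissible} if $w^{T}Aw\geq\frac{\mu}{2}|w|^{2}$ for all
$w\in L^{\perp}$.
\end{defn}

Since $w^{T}Aw\geq\mu|w|^{2}$ on $E^{\perp}$, continuity shows that all
subspaces in some fixed neighborhood of $E$ are admissible.

\section{\label{sec:opt}Optimality conditions}

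Minimality of the slice and uniqueness of its diameter pair are used
only in the following result.

\begin{prop}
\label{prop:opt}(Gradients along the chord) Suppose $\nabla f$ does not
vanish on $f^{-1}(l)\cap U$. Let $(S,x,y)$ be an optimizing triple at
level $l$ such that $\{x,y\}$ is the only diameter pair of $K_{l}(S)$,
and let $h:=\frac{1}{2}(x-y)$. Then there are $a,b>0$ such that
\begin{equation}
f(x)=f(y)=l,\qquad\nabla f(x)=-ah,\qquad\nabla f(y)=bh.\label{eq:opt}
\end{equation}
\end{prop}

\begin{proof}
If $f>l$ at $x$ or at $y$, we could move that point away from the other
within the slice. Thus $f(x)=f(y)=l$, and both gradients are nonzero.

Take any $v,w$ with $\nabla f(x)^{T}v<0$ and $\nabla f(y)^{T}w<0$. Since
$x\neq y$, there is an affine map $V:\R^{n}\to\R^{n}$ with $V(x)=v$ and
$V(y)=w$. For small $\epsilon>0$, the affine map
$T_{\epsilon}(p):=p+\epsilon V(p)$ is invertible and $T_{\epsilon}(S)$
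is close to $S$. By minimality, there are
$x_{\epsilon},y_{\epsilon}\in S$ whose images lie in
$K_{l}(T_{\epsilon}(S))$ and satisfy
$|T_{\epsilon}(x_{\epsilon})-T_{\epsilon}(y_{\epsilon})|\geq|x-y|$.
As $U$ is compact, $(x_{\epsilon},y_{\epsilon})$ converges along some
sequence $\epsilon\searrow0$. The limit is a diameter pair of
$K_{l}(S)$, so after relabeling it is $(x,y)$.

Along this sequence, the mean value theorem gives
\[
f(x_{\epsilon})=f(T_{\epsilon}(x_{\epsilon}))
-\epsilon\big(\nabla f(x)^{T}v+o(1)\big)>l
\]
for small $\epsilon$. Since $x$ is interior to $U$, it follows that
$x_{\epsilon}\in K_{l}(S)$, and likewise $y_{\epsilon}\in K_{l}(S)$.
Hence
\[
|x_{\epsilon}-y_{\epsilon}|\leq|x-y|\leq
\big|x_{\epsilon}-y_{\epsilon}
+\epsilon\big(V(x_{\epsilon})-V(y_{\epsilon})\big)\big|.
\]
Square the outer terms, subtract, divide by $\epsilon$ and pass to the
limit to get $h^{T}(v-w)\geq0$. Scaling $w$ down to $\zero$, we find
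that $h^{T}v\geq0$ whenever $\nabla f(x)^{T}v<0$. So $\nabla f(x)$ is a
negative multiple of $h$. Exchanging $x$ and $y$ gives the last equation
in \eqref{eq:opt}.
\end{proof}

\section{\label{sec:proof}Proof of superlinear convergence}

Dividing $f$ and the levels by $\mu$ changes none of the points or
subspaces above, so we assume $\mu=1$ in the lemmas and proofs of this
section. Put $M:=\|A\|+1\geq2$, and fix $R>0$ such that
\[
\omega(R)\leq\frac{1}{6M}.
\]
By Taylor's theorem, the remainder $e(p):=f(p)-\frac{1}{2}p^{T}Ap$
satisfies
\begin{equation}
|\nabla e(p)|\leq\omega(t)|p|\quad\mbox{and}\quad
|e(p)|\leq\tfrac{1}{2}\omega(t)|p|^{2}\qquad\mbox{for }|p|\leq t.
\label{eq:taylor}
\end{equation}
The eigenvalues of $A$ are at most $-1$ on $E$ and at least $1$ on
$E^{\perp}$. Thus every $v\in\R^{n}$ satisfies $|v|\leq|Av|$ and
$v^{T}Av\leq-|v|^{2}+M|Pv|^{2}$, as well as the key inequality
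\begin{equation}
|Pv|\leq|P(Av+\lambda v)|\qquad\mbox{for all }\lambda\geq0.
\label{eq:key}
\end{equation}

We prove one lemma for each step of Algorithm \ref{alg:main}. The first
shows that the midpoint is much closer to the origin than
$\sqrt{|l|}$.

\begin{lem}
\label{lem:pair}(Endpoints and midpoint) Let distinct points
$x,y\in\B(\zero,R)$ satisfy \eqref{eq:opt} at a level $l<0$. Put
$z:=\frac{1}{2}(x+y)$ and $t:=2\sqrt{|l|}$. Then
\[
|x|,|y|\leq t\qquad\mbox{and}\qquad|z|\leq2\omega(t)t.
\]
\end{lem}

\begin{proof}
By symmetry, assume $\rho:=|x|\geq|y|$, and let $\delta:=\omega(\rho)$.
Taking half the sum and half the difference of the gradient equations in
\eqref{eq:opt}, and using \eqref{eq:taylor}, we get
\begin{equation}
\big|Az-\tfrac{b-a}{2}h\big|\leq\delta\rho,\qquad
\big|Ah+\tfrac{a+b}{2}h\big|\leq\delta\rho.\label{eq:sumdiff}
\end{equation}
By the first inequality, the component of $Az$ orthogonal to $h$ has
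length at most $\delta\rho$. So does the component along $h$, because
\[
0=f(x)-f(y)=2h^{T}Az+e(x)-e(y)\quad\mbox{and}\quad
|e(x)-e(y)|\leq2\delta\rho|h|.
\]
Therefore $|z|\leq|Az|\leq2\delta\rho$.

The second inequality in \eqref{eq:sumdiff} and \eqref{eq:key} give
$|Ph|\leq\delta\rho$. Since $x=z+h$, we have $|Px|\leq3\delta\rho$, and
so
\[
2l=x^{T}Ax+2e(x)\leq(-1+9M\delta^{2}+\delta)\rho^{2}
\leq-\tfrac{1}{2}\rho^{2}
\]
by the choice of $R$. Thus $\rho\leq t$, and both bounds follow.
\end{proof}

Next, we apply \eqref{eq:key} to each of the directions $v_{j}$.

\begin{lem}
\label{lem:sub}(The computed subspace) In the setting of Lemma
\ref{lem:pair}, suppose $|l|$ is below a positive threshold depending
only on $f$. Then the vectors $v_{j}$ in Algorithm \ref{alg:sub} exist,
and $X_{m}$ is admissible however they are chosen.
\end{lem}

\begin{proof}
Let $\delta:=\omega(2t)$, which tends to $0$ with $l$. The constants in
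$O(\cdot)$ below depend only on $A$. For small $|l|$, Lemma
\ref{lem:pair} gives $|z|\leq2\delta t\leq t$. By \eqref{eq:taylor}, for
$|v|\leq t$ we then have
\begin{equation}
f(z+v)=\tfrac{1}{2}v^{T}Av+O(\delta t^{2}),\qquad
\nabla f(z+v)=Av+O(\delta t).\label{eq:shift}
\end{equation}
Take $|l|$ so small that the first error term is at most $t^{2}/8$ in
absolute value. Since $l=-t^{2}/4$, it follows that
\begin{enumerate}
\item[(a)] if $v\in E$ and $|v|=t$, then $f(z+v)\leq l$;
\item[(b)] if $|v|\leq t$ and $f(z+v)\leq l$, then
$|v|\geq t/(2\sqrt{M})$.
\end{enumerate}
We show by induction on $j\leq m$ that $v_{j}$ exists, is nonzero, and
satisfies
\begin{equation}
|Pv_{j}|=O(\delta|v_{j}|).\label{eq:ind}
\end{equation}

First we check that $t/(2\sqrt{M})\leq|v_{j}|\leq t$ and that
\begin{equation}
\xi:=\nabla f(z+v_{j})+\lambda v_{j}\in X_{j-1}
\qquad\mbox{for some }\lambda\geq0.\label{eq:mult}
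\end{equation}
For $j=1$, we have $z+v_{1}=x$, so this follows from Lemma
\ref{lem:pair}, (b) and \eqref{eq:opt}. For $j\geq2$, the space
$E\cap X_{j-1}^{\perp}$ is nonzero because $j-1<m$. By (a), the closed
set over which $|v|$ is minimized contains a vector of length $t$. So
$v_{j}$ exists and $|v_{j}|\leq t$, and (b) gives the lower bound. The
Fritz John multiplier rule \cite{John48}, applied in $X_{j-1}^{\perp}$
to minimizing $\frac{1}{2}|v|^{2}$ subject to $f(z+v)\leq l$, gives
$\alpha,\beta\geq0$, not both zero, with
$\alpha v_{j}+\beta\nabla f(z+v_{j})\in X_{j-1}$. Since $v_{j}$ is
nonzero and orthogonal to $X_{j-1}$, we have $\beta>0$. This proves
\eqref{eq:mult}.

As $v_{j}\perp X_{j-1}$, the vector $\xi$ is the orthogonal projection
of $\nabla f(z+v_{j})$ onto $X_{j-1}$, so $|\xi|=O(t)$. Expanding $\xi$
in the orthogonal basis $v_{1},\dots,v_{j-1}$ and using the induction
hypothesis gives $|P\xi|=O(\delta t)$. By \eqref{eq:key} and
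\eqref{eq:shift},
\[
|Pv_{j}|\leq|P(Av_{j}+\lambda v_{j})|\leq|P\xi|+O(\delta t)
=O(\delta t).
\]
Since $t\leq2\sqrt{M}|v_{j}|$, this proves \eqref{eq:ind}.

Thus $X_{m}$ has an orthonormal basis of $m$ vectors, each within
$O(\delta)$ of $E$. As $\dim E=m$, the subspace $X_{m}$ tends to $E$ as
$l\nearrow0$, uniformly in all the choices made. It is therefore
admissible for small $|l|$.
\end{proof}

The last lemma shows that the new level is quadratically small in $|z|$
and does not overshoot the critical value.

\begin{lem}
\label{lem:level}(The next level) Let $L$ be admissible, and let
$5M|z|\leq r\leq R$. Then the minimum $l'$ of $f$ on
$(z+L^{\perp})\cap U$ satisfies
\[
-3M^{2}|z|^{2}\leq l'\leq0.
\]
If $l'=0$, then the only minimizer is $\zero$.
\end{lem}

\begin{proof}
For $p\in z+L^{\perp}$, admissibility says that
$(p-z)^{T}(A-\frac{1}{2}I)(p-z)\geq0$. Expanding this and using
$2M|p||z|\leq\frac{1}{4}|p|^{2}+4M^{2}|z|^{2}$, we obtain
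\begin{equation}
p^{T}Ap\geq\tfrac{1}{2}|p|^{2}-2M|p||z|-M|z|^{2}
\geq\tfrac{1}{4}|p|^{2}-5M^{2}|z|^{2}.\label{eq:coercive}
\end{equation}
Since $2|e(p)|\leq\frac{1}{4}|p|^{2}$ on $U$, the lower bound follows.

Admissibility also gives $L^{\perp}\cap E=\{\zero\}$. These subspaces
have complementary dimensions, so $z+L^{\perp}$ meets $E$ at a point
$q$. As $q^{T}Aq\leq-|q|^{2}\leq0$, inequality \eqref{eq:coercive} shows
that $|q|\leq5M|z|\leq r$. Hence
$l'\leq f(q)\leq-\frac{3}{8}|q|^{2}\leq0$. If $l'=0$, then $q=\zero$, so
$z+L^{\perp}=L^{\perp}$, and $f(p)\geq\frac{1}{8}|p|^{2}$ on
$L^{\perp}\cap U$.
\end{proof}

A sequence of nonzero numbers tends to $0$ \emph{Q-superlinearly} if the
ratio of each term to the preceding one tends to $0$. A sequence of
vectors tends to $\zero$ \emph{R-superlinearly} if its norms are bounded
by such a sequence. \emph{Q-linear} and \emph{R-linear} convergence ask
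only that the absolute values of the ratios have upper limit less than
$1$.

\begin{thm}
\label{thm:main}(Superlinear convergence) Let $f:\R^{n}\to\R$ be
$\mathcal{C}^{2}$, with a nondegenerate critical point of Morse index
$m\geq1$ at $\zero$, and with $f(\zero)=0$. There are $R,C>0$ such that
the following holds for each $r\in(0,R)$ and every $l_{0}<0$ close
enough to $0$, depending on $r$.

Run Algorithm \ref{alg:main} with $U=\B(\zero,r)$. Suppose that, at each
iteration, step 1 supplies an optimizing triple for which
$\{x_{i},y_{i}\}$ is the only diameter pair of $K_{l_{i}}(S_{i})$. Then
steps 2 and 3 are well defined, and
\begin{equation}
|x_{i}|,|y_{i}|,|z_{i}|\leq C\sqrt{|l_{i}|},\qquad
0\leq\frac{l_{i+1}}{l_{i}}\leq C\,\omega\big(C\sqrt{|l_{i}|}\big)^{2}.
\label{eq:rate}
\end{equation}
Either step 3 finds the critical value and the critical point exactly
after finitely many iterations, or $l_{i}\to0$ Q-superlinearly and
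$x_{i},y_{i},z_{i}\to\zero$ R-superlinearly.

The same conclusions hold if, at some or all iterations, any admissible
subspace is used as $L_{i}$ in place of the output of Algorithm
\ref{alg:sub}. In particular, sufficiently good estimates of $E$ give
Q-linear convergence of the levels and R-linear convergence of the
points.
\end{thm}

\begin{proof}
Keep the normalization $\mu=1$, which affects only the constant $C$, and
the radius $R$ chosen above. On $U$ we have
$|\nabla f(p)|\geq(1-\omega(R))|p|$, so $\zero$ is the only critical
point in $U$, and Proposition \ref{prop:opt} applies at every negative
level. Choose $\epsilon>0$ such that every $l\in(-\epsilon,0)$ meets the
threshold of Lemma \ref{lem:sub} and, with $t=2\sqrt{|l|}$, satisfies
\[
10M\omega(t)t\leq r\qquad\mbox{and}\qquad
48M^{2}\omega(t)^{2}\leq\tfrac{1}{2}.
\]

Suppose $l_{i}\in(-\epsilon,0)$, and let $t_{i}:=2\sqrt{|l_{i}|}$.
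Proposition \ref{prop:opt} and Lemma \ref{lem:pair} give
$|x_{i}|,|y_{i}|,|z_{i}|\leq t_{i}$ and
$|z_{i}|\leq2\omega(t_{i})t_{i}$. The subspace $L_{i}$ is admissible, by
Lemma \ref{lem:sub} or by hypothesis. Lemma \ref{lem:level} now yields
\[
0\leq-l_{i+1}\leq3M^{2}|z_{i}|^{2}
\leq48M^{2}\omega(t_{i})^{2}|l_{i}|\leq\tfrac{1}{2}|l_{i}|.
\]
If $l_{i+1}=0$, the minimizer in step 3 is $\zero$. Otherwise
$l_{i+1}\in(-\epsilon,0)$, and the argument repeats.

Thus \eqref{eq:rate} holds at every iteration once
$l_{0}\in(-\epsilon,0)$. If the algorithm does not stop, then
$l_{i}\to0$, so $\omega(t_{i})\to0$ and $l_{i+1}/l_{i}\to0$. Then
$t_{i+1}/t_{i}\to0$ as well, which gives the R-superlinear convergence
of the points.
\end{proof}

\section{Conclusion and questions}

Theorem \ref{thm:main} contains both assertions of
\cite[Theorem 7.10]{Pang10}, and it improves the second from linear to
superlinear convergence. If $\nabla^{2}f$ is Lipschitz near $\zero$,
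then $\omega(t)=O(t)$, and \eqref{eq:rate} gives
$|l_{i+1}|=O(|l_{i}|^{2})$.

Pang \cite[Section 8]{Pang10} asks whether the uniqueness hypothesis can
be removed. The function and plane that he uses against a preliminary
algorithm \cite[Example 6.4]{Pang10} also show that it cannot simply be
deleted from Theorem \ref{thm:main}.

\begin{example}
(A bad diameter pair) Let $f(p)=p_{1}^{2}-p_{2}^{2}-3p_{3}^{2}$ and
$-r^{2}<l<0$. On both planes $S_{\pm}:=\{p\mid p_{1}=\pm p_{3}\}$, we
have $f(p)=-|p|^{2}$. So $K_{l}(S_{+})$ is a disc of diameter
$2\sqrt{|l|}$. This diameter is locally minimal, since a nearby plane is
a graph over the $(p_{2},p_{3})$-plane and its slice contains the two
points over $(\pm\sqrt{|l|},0)$. Choose the diameter pair
$\pm\sqrt{|l|/2}\,(1,0,1)$. Then $z=\zero$ and $X_{1}^{\perp}=S_{-}$, so
$X_{2}^{\perp}$ is a line in $S_{-}$. The next level is $-r^{2}$,
however close $l$ is to $0$.
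\end{example}

On the other hand, Section \ref{sec:proof} uses the triple only through
\eqref{eq:opt}. The conclusions of Theorem \ref{thm:main} therefore hold
whenever step 1 returns distinct points of $U$ satisfying
\eqref{eq:opt}, however they were found. This suggests two questions.
\begin{itemize}
\item Can such a pair be found more cheaply than by minimizing over
$m$-dimensional slices?
\item How accurately must \eqref{eq:opt} be solved at each iteration to
retain the rate \eqref{eq:rate}?
\end{itemize}

\end{document}
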